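\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}^*}

\begin{document}

\title{Optimal Linear Convergence with Unknown Coordinate Scales Under the Polyak-\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In 2016, Karimi, Nutini and Schmidt showed that a sign-based gradient method converges linearly on every smooth function satisfying the Polyak-\L{}ojasiewicz (PL) inequality, convex or not. Their method is modelled on resilient backpropagation, whose purpose is to learn the scale of each coordinate, but it has to be given these scales. In this work, we determine what it costs not to know them. Let $\kappa$ be the condition number in the best weighted norm, so that about $\kappa$ iterations halve the error when the weights are known. When the weights are unknown and the solution set is bounded, we show that the optimal number of deterministic first-order queries is $\kappa^{5/2}$ for the weighted $\infty$-norm of sign descent and $\kappa^{2}$ for the weighted Euclidean norm of diagonal preconditioning, up to logarithmic factors. For the weighted $p$-norm with $p\ge2$ the exponent is $3/2+p/(p+2)$. Our method does not need convexity, does linear work per query, and uses a number of queries that is polylogarithmic in the dimension and in the range of the scales. The matching lower bound rests on an interpolation result for PL functions. We also show that no such guarantee is possible for unbounded solution sets, even for convex functions with $\kappa=4$.
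\end{abstract}

\section{Introduction}

The variables of a machine learning model often have very different scales, and practical optimizers respond by keeping a separate step-size for each coordinate. Resilient backpropagation (RPROP)~\cite{rprop} is an early method of this kind, and AdaGrad~\cite{adagrad} and Adam~\cite{adam} are later ones. In this work we ask how quickly a method can converge when it has to discover the scales from function values and gradients.

We study this question under the Polyak-\L{}ojasiewicz (PL) inequality~\cite{polyak}. Karimi et al.~\cite[Appendix~C]{kns} analyze an RPROP-like method when $f$ is $1$-smooth and $\mu$-PL in a norm of the form $\max_i\sqrt{L_i}|x_i|$, and they obtain the rate $(1-\mu)^k$. The condition number $\kappa=1/\mu$ is unaffected by rescaling the variables, so it can be far smaller than the Euclidean one. However, their step-sizes are computed from the $L_i$. The analysis therefore takes as input the information that RPROP is meant to learn.

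Several works remove this requirement for convex problems and weighted Euclidean norms. Multidimensional backtracking~\cite{kunstner} matches the best diagonal preconditioner up to a factor $\sqrt{2d}$ in dimension $d$, with a number of backtracking steps linear in $d$. Online scaling~\cite{gao} matches it asymptotically on strongly-convex functions, after a transient that depends polynomially on the constants of the unscaled problem. For quadratics, a good diagonal preconditioner can be computed by randomized matrix methods~\cite{jambulapati}. For non-convex PL functions, we know of no earlier bound that is polynomial in $\kappa$ and polylogarithmic in both the dimension and the range of the $L_i$. The closest lower bound is that of Yue et al.~\cite{yue}, who show that order $\kappa$ queries are needed in a known Euclidean norm.

In this work we find the optimal exponent of $\kappa$ for deterministic methods, for every weighted $p$-norm with $2\le p\le\infty$. We state the results in the next section. In Section~\ref{sec:upper} we give a sign-based method that doubles or freezes the step of each coordinate. Its main idea is to evaluate $f$ far from the current point, where the growth of $f$ gives a rough measurement of the unknown norm. In Section~\ref{sec:lower} we show that no deterministic method does better. For this we prove that finitely many oracle answers satisfying a few simple inequalities always come from a PL function. We then build an adversary that forces $\kappa^{3/2}$ stages, each of which takes $\kappa^{p/(p+2)}$ queries.

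\section{Polyak-\L{}ojasiewicz Inequality in an Unknown Norm}

We minimize a differentiable function $f:\R^d\to\R$ with optimal value $f^*$ and non-empty solution set $\cX$. We assume that for some norm $\norm\cdot$, with dual norm $\norm\cdot_*$, and some $\kappa\ge1$,
\begin{align}
\norm{\nabla f(x)-\nabla f(y)}_*&\le\norm{x-y}, \label{eq:lip}\\
\tfrac12\norm{\nabla f(x)}_*^2&\ge \tfrac1\kappa\,(f(x)-f^*), \label{eq:pl}
\end{align}
for all $x$ and $y$. Our main examples are the weighted $p$-norms $\norm x=\norm{(\sqrt{L_i}\,x_i)_i}_p$, and we call $\sqrt{L_i}$ the \emph{weight} of coordinate $i$. If the norm is known, a steepest descent step lowers $f$ by at least $\frac12\norm{\nabla f(x)}_*^2$, which gives the rate $(1-1/\kappa)^k$. For $p=\infty$ this step is the sign-based method of~\cite{kns}, and for $p=2$ it is gradient descent with a diagonal preconditioner.

Here the norm is not known. A method may only \emph{query} a point $x$ and receive $f(x)$ and $\nabla f(x)$, in exact arithmetic.

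\subsection{Optimal Rate}

We write $x_S$ for the vector $x$ with the coordinates outside $S$ set to zero. A norm is \emph{absolute} if it is unchanged by flipping the signs of coordinates. Such a norm is non-decreasing in each $|x_i|$, and so is its dual. Our upper bound applies to every absolute norm satisfying
\begin{equation}\label{eq:split}
\Big(\sum_t\norm{x_{S_t}}^p\Big)^{1/p}\le\norm x\quad\text{for all $x$ and all disjoint sets } S_1,S_2,\dots
\end{equation}
Weighted $p'$-norms with $p'\le p$ have this property. For $p=\infty$ the left side is a maximum, and every absolute norm has it. We define
\[
\alpha(p)=\frac32+\frac{p}{p+2},\qquad\text{so that}\quad \alpha(2)=2,\quad\alpha(\infty)=\frac52 .
\]

\begin{theorem}\label{thm:upper}
Let $p\in[2,\infty]$, and let $f$ satisfy \eqref{eq:lip} and \eqref{eq:pl} in an absolute norm satisfying \eqref{eq:split}. Suppose that $1/\omega\le\norm{e_i}\le\omega$ for each unit vector $e_i$, that $\cX$ has diameter at most $D<\infty$, and that $f(x_0)-f^*\le\Delta_0$. Given $x_0,p,\kappa,\omega,D$ and $\Delta_0$, the deterministic method of Section~\ref{sec:upper} finds a point with $f(x)-f^*\le\epsilon<\Delta_0$ using
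\[
O\Big(\kappa^{\alpha(p)}\,\log^3(2d\kappa\omega)\,\log(2\kappa)\,\big\lceil\log_2(\Delta_0/\epsilon)\big\rceil\Big)
\]
queries. It uses $O(d)$ memory and $O(d)$ operations per query.
\end{theorem}

The bound does not depend on $D$, and one may take $D=0$ when the minimizer is unique. The next result shows that the exponent cannot be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for every $p\in[2,\infty]$ and $\kappa\ge C$, there are $d,\omega\le\kappa^C$ and $\Delta_0>0$ with the following property. For every deterministic method started at $0$, there are weights in $[1,\omega]$ and a function $f$ with a unique minimizer, satisfying \eqref{eq:lip} and \eqref{eq:pl} in the weighted $p$-norm, such that $f(0)-f^*\le\Delta_0$ and
\[
f(x_t)-f^*\ge c\,\Delta_0\quad\text{at each of the first }\ \kappa^{\alpha(p)}/(\log\kappa)^C\ \text{ query points } x_t .
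\]
\end{theorem}

Thus, up to logarithms, not knowing the scales multiplies the cost $\kappa$ of steepest descent by $\kappa$ in the Euclidean case and by $\kappa^{3/2}$ in the case of sign descent. The two theorems also show that an arbitrary unknown absolute norm is no harder than a weighted $\infty$-norm with unknown weights.

\subsection{Unbounded Solution Sets}

When the norm is known, the shape of the solution set plays no role in the rate. This is no longer true when the norm is unknown. We prove the following in Appendix~\ref{app:unbounded}.

\begin{theorem}\label{thm:unbounded}
Let $m\ge2$ and $d=m(m+1)(m+2)$. For every deterministic method there are weights in $[1,m^{O(1)}]$ and a convex function $f$, satisfying \eqref{eq:lip} and \eqref{eq:pl} with $\kappa=4$ in the weighted Euclidean norm, such that $f(0)-f^*=1/2$ and $f(x_t)-f^*\ge1/18$ at each of the first $m$ query points.
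\end{theorem}

So the boundedness assumption in Theorem~\ref{thm:upper} cannot be dropped without a polynomial dependence on $d$ or on $\omega$.

\subsection{Relevant Problems}

Theorem~\ref{thm:upper} applies to any smooth PL function with bounded solution set whose variables have been rescaled in an unknown way. For a non-convex example, recall from~\cite{kns} that $y^2+3\sin^2y$ is PL with constant $1/32$. Its derivative is $8$-Lipschitz. Let
\[
f(x)=\sum_i (y_i^2+3\sin^2y_i),\qquad y=U\operatorname{diag}(a)\,x,
\]
where $U$ is an unknown orthogonal matrix and the $a_i\in[1,\omega]$ are unknown. The Euclidean condition number can be of order $\omega^2$, while $\kappa=256$ in a weighted Euclidean norm. Our method halves the error bound every $O(\log^3(2d\omega))$ queries. The theorem also covers weighted $1$-norms, which underlie greedy coordinate descent, with exponent $2$.

\section{Convergence of an Adaptive Sign-Based Method}\label{sec:upper}

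In this section we prove Theorem~\ref{thm:upper}. Fix a point $x$ and a bound $\Delta\ge f(x)-f^*$. We describe a step that either lowers $f$ by a fixed amount $M$ or certifies that $f(x)-f^*<\Delta/2$. Let $n$ be the least positive integer with $2^n>1100\,n\kappa d\omega^2$, so that $n=O(\log(2d\kappa\omega))$, and set
\[
M=\frac{\Delta}{(110n)^2\kappa^{3/2}},\qquad R=(\sqrt\kappa M)^{1/2},\qquad W=\big\lceil(12800\kappa)^{p/(p+2)}\big\rceil,\qquad b=\frac{\sqrt{2\kappa\Delta}+D}{R}.
\]

\subsection{Measuring the Norm}

The PL inequality implies quadratic growth~\cite{kns}. We need this in a general norm, so we include the standard argument based on Ekeland's principle.

\begin{lemma}\label{lem:qg}
For every $y$ we have $\dist(y,\cX)\le\sqrt{2\kappa(f(y)-f^*)}$.
\end{lemma}
\begin{proof}
For $0<\lambda<1/\sqrt{2\kappa}$, let $z$ minimize $\sqrt{f(z)-f^*}+\lambda\norm{z-y}$. If $z\notin\cX$, then the gradient of $\sqrt{f-f^*}$ at $z$ has dual norm at most $\lambda$, which contradicts \eqref{eq:pl}. Hence $z\in\cX$ and $\lambda\norm{z-y}\le\sqrt{f(y)-f^*}$. \qed
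\end{proof}

Define $Q(\delta)=(f(x+b\delta)-f^*)/b^2$. This function is non-negative and has a $1$-Lipschitz gradient. Applying Lemma~\ref{lem:qg} at $x$ and at $x+b\delta$ gives the last of the three bounds
\begin{equation}\label{eq:Q}
\sqrt\kappa\,Q(0)\le M/2,\qquad \norm{\nabla Q(\delta)}_*^2\le2Q(\delta),\qquad \norm\delta\le\sqrt{2\kappa Q(\delta)}+R .
\end{equation}
So a step $\delta$ with small $Q(\delta)$ is short in the unknown norm.

Write $\nabla f(x)=\sigma\circ\theta$, where $\sigma\in\{\pm1\}^d$, $\theta\ge0$ and $\circ$ is the coordinate-wise product. We search among the points $x-\sigma\circ\delta$, guided by the potential
\[
\Psi(\delta)=f(x-\sigma\circ\delta)-f(x)+\ip\theta\delta+\sqrt\kappa\,Q(\delta).
\]
Its gradient is $2\sqrt\kappa$-Lipschitz. Two queries give $\nabla\Psi(\delta)$, and they give $\Psi(\delta)$ up to an additive constant that the method never needs.

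\subsection{Adapting the Step-Sizes}

The step keeps a vector $r$ of per-coordinate step-sizes, all initially equal to $M/(d\omega\sqrt\Delta)$. It performs $n$ \emph{rounds} of the following form.
\begin{enumerate}
\item \textbf{Reset.} Set $\delta=0$, $\tau=0$, $c=0\in\R^d$, and let $\cA=\{i:r_i>0\}$ be the active set.
\item \textbf{Advance.} Let $\psi(a)=\Psi(\delta+ar_\cA)-3Ma$. If $\psi(1-\tau)\le\psi(0)$, add $(1-\tau)r_\cA$ to $\delta$ and go to 4. Otherwise bisect $[0,1-\tau]$, keeping an interval $[a,a']$ with $\psi(a)\le\psi(0)<\psi(a')$, until $a'-a\le1/(200\kappa)$. Add $ar_\cA$ to $\delta$ and add $a$ to $\tau$.
\item \textbf{Freeze.} Let $y=\nabla\Psi(\delta)$ and add $y_\cA$ to $c$. Let $S=\{i\in\cA:c_i>W\theta_i/12\}$. Remove $S$ from $\cA$, subtract $(8/W)r_S$ from $\delta$, and go to 2.
\item \textbf{Double.} Replace $r$ by $2r_\cA$.
\end{enumerate}
Each time $\delta$ changes, we test whether $f(x-\sigma\circ\delta)\le f(x)-M$. If so, the step \emph{succeeds} and returns this point at once. If all $n$ rounds end without success, the step \emph{fails}.

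Growing each coordinate until its gradient objects is the idea behind RPROP, and also behind width-independent packing algorithms~\cite{young}. The small retreat in the freeze operation is what lets us do without convexity. It turns a large gradient on the frozen coordinates into a decrease of $\Psi$.

\begin{lemma}\label{lem:step}
The step uses $O(nW\log(2\kappa))$ queries. If it fails, then $f(x)-f^*<\Delta/2$.
\end{lemma}
\begin{proof}
We show by induction that, until the step succeeds,
\begin{equation}\label{eq:inv}
\norm r\le10R\quad\text{and}\quad\ip\theta r\le12M .
\end{equation}
Initially $\norm r\le M/\sqrt\Delta\le R$, and $\norm\theta_*\le\sqrt{2\Delta}$ by \eqref{eq:lip}, so \eqref{eq:inv} holds. Consider a round that starts with \eqref{eq:inv}. Index its freeze operations by $t$, with gradient $y_t$, active set $\cA_t$ before the removal, and frozen set $S_t$. Put $E_t=\ip{y_t}{r_{S_t}}$. We have $E_t\ge0$, since each counter in $S_t$ has just crossed its threshold from below.

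\emph{Bounds on the potential.} The advances raise $\Psi$ by at most $3M$ in total. The $t$th retreat changes $\Psi$ by at most $-(8/W)E_t+\sqrt\kappa\,(8/W)^2\norm{r_{S_t}}^2$. By \eqref{eq:split} and H\"older's inequality, the first $W$ frozen sets satisfy $\sum_t\norm{r_{S_t}}^2\le W^{1-2/p}\cdot100R^2$. The quadratic terms therefore sum to at most $6400\kappa M/W^{1+2/p}\le M/2$. Since $\Psi(0)\le M/2$, up to and including the $W$th freeze we have
\begin{equation}\label{eq:up}
\Psi(\delta)\le4M-\frac8W\sum_tE_t ,
\end{equation}
where the sum is over the freezes made so far.

Each coordinate retreats at most once and $W\ge96$, so the negative entries of $\delta$ contribute at least $-M$ to $\ip\theta\delta$. Hence every $\delta$ that does not give success satisfies
\begin{equation}\label{eq:low}
\Psi(\delta)\ge-M+\ip\theta\delta+\sqrt\kappa\,Q(\delta)\ge-2M+\sqrt\kappa\,Q(\delta).
\end{equation}
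Together, \eqref{eq:up} and \eqref{eq:low} give $\sqrt\kappa\,Q(\delta)\le6M$. By \eqref{eq:Q} and \eqref{eq:lip},
\begin{equation}\label{eq:short}
\norm\delta\le5R,\qquad\norm{\nabla\Psi(\delta)}_*\le\norm\delta+\sqrt{2\kappa Q(\delta)}\le9R .
\end{equation}

\emph{Length of a round.} The derivative $\psi'$ is $200\kappa M$-Lipschitz and is positive somewhere in the final interval $[a,a']$. Thus $\psi'(a)\ge-M$, which means that $\ip{y_t}{r_{\cA_t}}\ge2M$. After $W$ freezes we would have
\[
2MW\le\sum_t\ip{y_t}{r_{\cA_t}}=\ip cr\le\frac W{12}\ip\theta r+\sum_tE_t\le MW+\sum_tE_t .
\]
Then \eqref{eq:up} gives $\Psi(\delta)\le-4M$. This is incompatible with \eqref{eq:low}, so the step succeeds at that moment. A round therefore has at most $W$ freezes and uses $O(W\log(2\kappa))$ queries.

\emph{End of a round.} If the round ends without success, then $\delta_\cA=r_\cA$. So $\norm{r_\cA}\le5R$ by \eqref{eq:short}, and $\ip\theta{r_\cA}\le\ip\theta\delta+M\le6M$ by \eqref{eq:up} and \eqref{eq:low}. This proves \eqref{eq:inv} for the doubled vector. Each coordinate frozen during the round has $\theta_i<\frac{12}W\sum_t|y_{t,i}|$. By \eqref{eq:short}, the restriction of $\theta$ to these coordinates has dual norm at most $108R$.

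\emph{Failure.} A coordinate that survived all $n$ rounds would give $\norm r\ge2^nM/(d\omega^2\sqrt\Delta)>10R$, contradicting \eqref{eq:inv}. So if the step fails, every coordinate is frozen in some round, and
\[
\norm{\nabla f(x)}_*^2=\norm\theta_*^2\le(108nR)^2<\Delta/\kappa .
\]
The PL inequality now gives $f(x)-f^*<\Delta/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Start from $x_0$ with $\Delta=\Delta_0$ and repeat the step. On success move to the returned point, and on failure halve $\Delta$. By Lemma~\ref{lem:step}, the bound $f(x)-f^*\le\Delta$ is maintained. For each value of $\Delta$ there are at most $\Delta/M=O(n^2\kappa^{3/2})$ successes and one failure, each using $O(nW\log(2\kappa))$ queries. \qed
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} with a resisting oracle~\cite{ny}. The notation is independent of Section~\ref{sec:upper}.

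The method will face a chain of $T$ stages, each on a fresh block of coordinates. Two obstacles combine. First, a few coordinates of each block have a huge weight, and the method cannot advance until it has found them, at the rate of one per query. Second, after the run we raise the weights of some of the remaining coordinates to about $\sqrt\kappa$. This makes the method's moves along the chain look longer while barely changing the dual norms of the gradients, so it allows $\kappa^{3/2}$ stages rather than $\kappa$.

Let $A$ be a large power of two, and set
\[
K=A^2,\quad T=A^3,\quad m=\lfloor K^{p/(p+2)}\rfloor,\quad N=mT,\quad n=2NK,\quad\Lambda=K^{C_0},\quad d=\Lambda^9,
\]
where $C_0$ is a large absolute integer. We may assume that $p\le\log_2d$. For larger $p$ we run the construction with $\log_2d$ in its place, which changes the norm and $m$ by constant factors only. Let $q=p/(p-1)$.

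We write $a\lesssim b$ if $a\le(\log K)^{O(1)}b$, so in particular $p\lesssim1$. A quantity is \emph{negligible} if it is $\lesssim K^{O(1)}\Lambda^{-1/2}$, with an exponent that does not depend on $C_0$. Choosing $C_0$ large makes such quantities smaller than any fixed power of $1/K$.

\subsection{Interpolation by PL Functions}

Necessary conditions on finitely many values and gradients of a PL function are used in performance estimation~\cite{pep}. We need sufficient conditions. The next lemma, proved in Appendix~\ref{app:interp}, gives them when one direction of the space is unused.

\begin{lemma}\label{lem:interp}
Let $\norm\cdot$ be a weighted $p$-norm. Let $(x_t,f_t,g_t)$ be finitely many triples with $x_1=0$ and $f_1\lesssim K$ such that, for all $t$ and $t'$,
\begin{gather}
\norm{g_{t'}-g_t}_*\lesssim\norm{x_{t'}-x_t},\qquad|f_{t'}-f_t-\ip{g_t}{x_{t'}-x_t}|\lesssim\norm{x_{t'}-x_t}^2,\label{eq:I1}\\
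K+\frac{\norm{x_t}^2}K\lesssim f_t,\qquad\frac{f_t}{K+\norm{x_t}}\lesssim\norm{g_t}_*\lesssim\sqrt{f_t}.\label{eq:I2}
\end{gather}
Suppose that a vector $e$ and a linear functional $z$ satisfy $\norm e=z(e)=1$, $\norm z_*\le2$, and $z(x_t)=\ip{g_t}e=0$ for all $t$. Then there is a function $f$ with $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$ whose gradient has Lipschitz constant $\lesssim1$, which has a unique minimizer with $f^*=0$, and which satisfies $\norm{\nabla f}_*^2\gtrsim f/K$ everywhere.
\end{lemma}

\subsection{Building Blocks}

We use two functions, both constructed in Appendix~\ref{app:blocks}. The first is a zero-chain in the sense of Carmon et al.~\cite{carmon}. The gradient of their chain can have Euclidean norm of order $T^{1/2}$, and we need $T^{1/3}$, so we arrange the stages in a binary tree.

\begin{lemma}\label{lem:chain}
There are a function $H:\R^T\to[0,\infty)$ and a vector $\tau\in[1,\infty)^T$ with $\norm\tau_2=O(A^2)$ such that:
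\begin{enumerate}
\item[(a)] $H(u)\le O(T)+\norm u_p$, $\norm{\nabla H}_q=O(A)$, and $\nabla H$ has Lipschitz constant $\lesssim1$ in the $p$-norm;
\item[(b)] $\nabla_jH\le0$ everywhere, and $\nabla_jH(u)=0$ if $u_j>\tau_j$;
\item[(c)] $\norm{\nabla H(u)}_q\ge1/2$ if $u_T\le2$;
\item[(d)] on the set where $u_j<1$ and $|u_l|<1$ for all $l>j$, the function $H$ depends only on $u_1,\dots,u_j$.
\end{enumerate}
\end{lemma}

The second is a smoothed maximum that favours its earlier arguments. It is a homogeneous version of the local smoothing of Guzm\'an and Nemirovski~\cite{guzman}.

\begin{lemma}\label{lem:max}
For every $m\ge1$ and finite $p\ge2$ there is an absolute norm $B(v_0,\dots,v_m)$ with $\frac32\norm v_\infty\le B(v)\le3\norm v_\infty$ such that $\nabla B^2$ is $O(pm)$-Lipschitz in the $p$-norm. If $|v_l|\le|v_k|$ for all $l>k$, then replacing these $v_l$ by zero changes neither $B^2(v)$ nor $\nabla B^2(v)$, and the partial derivatives with index $l>k$ vanish.
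\end{lemma}

\subsection{Resisting Oracle}

During the run the adversary chooses disjoint blocks $I_1,\dots,I_T$ of $n$ coordinates each, with union $I$. For each $i\in I$ it chooses a vector $w_i$ with $\norm{w_i-e_i}_2\le\Lambda^{-4}$. In each block it also \emph{names} $m$ coordinates $i(j,1),\dots,i(j,m)$. We write $\cL$ for the set of coordinates in $I$ that are never named, $E$ for the span of the $w_i$, and $\dist_p$ for distance in the plain $p$-norm. These choices define
\begin{align*}
\nu(x)&=\big(\dist_p(x,E)^2+\Lambda^{-4}\norm x_p^2\big)^{1/2},&\phi(x)&=2N^{-1/p}\nu(x),\\
b_j(x)&=B(\phi(x),x_{i(j,1)},\dots,x_{i(j,m)}),&Z(x)&=K^{-1}\Lambda^2m^{2/p}\norm{b(x)}_p^2,\\
s_j(x)&=n^{-1/q}\textstyle\sum_{i\in I_j}x_i,&\beta_j(x)&=n^{1/p}(b_j(x)^2+\Lambda^{-1})^{1/2},\\
u(x)&=A\,(s(x)-\beta(x)),&Y(x)&=Z(x)+(\norm x_p-R)_+^2,
\end{align*}
where $R=8\norm\tau_2/A=O(A)$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The oracle will report the values and gradients of
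\[
F=K+Y+\Gamma h,\qquad\text{where}\quad\Gamma=1-\chi(Y/\Lambda),\quad h=H(u)/A .
\]
On the set $\{Y\le2\Lambda\}$, outside which $\Gamma$ vanishes, we have $\phi^2\le b_j^2\le2K/\Lambda$. So $\phi$, $b$ and $\beta$ are negligible there.

We also use that, for every $J\subseteq I$,
\begin{equation}\label{eq:E}
\big|\dist_p(x,\operatorname{span}\{w_i:i\in J\})-\norm{x_{J^c}}_p\big|\le4\Lambda^{-3}\norm x_p .
\end{equation}
Indeed, $\norm{\sum_ia_i(w_i-e_i)}_p\le\Lambda^{-3}\norm a_p$. Taking $a=x_J$ gives one inequality. The other follows because the nearest point of the span has coefficients with $\norm a_p\le4\norm x_p$.

We may assume that the first query is $x_1=0$. We split the first $N$ queries into $T$ stages of $m$ queries. Let $F_t$ be given by the formulas above using only the choices made up to query $t$. That is, $E$ is replaced by the span $E_t$ of the $w_i$ chosen so far, coordinates not yet named are replaced by $0$ in $b$, and $u_l$ is replaced by $0$ for blocks not yet chosen. Let $\phi_t$ be the corresponding value of $\phi$ at $x_t$, and let $y_t$ be the gradient of $\dist_p(\cdot,E_t)^2$ at $x_t$. The adversary follows two rules.
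\begin{itemize}
\item \textbf{Before stage $j$.} Let $\Pi$ be the orthogonal projection onto the span of the earlier $y_t$. Form $I_j$ from unused coordinates $i$ that satisfy $\norm{\Pi e_i}_2\le\Lambda^{-4}$ and $|x_{t,i}|\le\phi_t$ for all earlier $t$. Put $w_i=e_i-\Pi e_i$.
\item \textbf{At the $k$th query $x_t$ of stage $j$.} Let $i(j,k)$ maximize $|x_{t,i}|$ over the coordinates of $I_j$ not yet named. Answer with $f_t=F_t(x_t)$ and $g_t=\nabla F_t(x_t)$.
\end{itemize}
There are enough coordinates for the first rule. Since $\sum_i\norm{\Pi e_i}_2^2\le N$, its first condition excludes at most $N\Lambda^8$ of them. By \eqref{eq:E}, the part of $x_t$ outside the blocks chosen by time $t$ has $p$-norm at most $N^{1/p}\phi_t$. So its second condition excludes at most $N^2$.

\begin{lemma}\label{lem:consistent}
For every $t\le N$ we have $f_t=F(x_t)$ and $g_t=\nabla F(x_t)$. If $Y(x_t)\le2\Lambda$, then $u_T(x_t)<1$.
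\end{lemma}
\begin{proof}
Let $x_t$ be the $k$th query of stage $j$. The vector $y_t$ is orthogonal to $E_t$ and to all later $w_i$, so $x_t$ minimizes the convex function $\dist_p(\cdot,E_t)^2$ over $x_t+E$. Hence $\dist_p(\cdot,E)^2$ touches this function from below at $x_t$, and the two have the same value and gradient there.

At $x_t$, the coordinates named later in block $j$ are no larger in absolute value than coordinate $i(j,k)$. All coordinates in later blocks are no larger than $\phi(x_t)$. By Lemma~\ref{lem:max}, the later choices do not affect the value or gradient of any $b_l^2$ at $x_t$, and so they do not affect those of $Y$ or $\Gamma$.

If $Y(x_t)>2\Lambda$ we are done, since $\Gamma$ vanishes near $x_t$. Otherwise $u_l(x_t)$ is negligible for $l>j$. Also $b_j(x_t)\ge\max_{i\in I_j}|x_{t,i}|$ by the naming rule, so $u_j(x_t)\le0$. Lemma~\ref{lem:chain}(d) completes the proof. \qed
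\end{proof}

Let $\norm\cdot_\Lambda$ be the weighted $p$-norm with weight $1$ on $\cL$ and weight $\Lambda$ elsewhere. We prove the following estimates in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
We have $F\ge K$ and $F(0)=O(K)$. Further:
\begin{enumerate}
\item[(a)] $\norm{\nabla F(x+\delta)-\nabla F(x)}_{\Lambda,*}\lesssim\norm\delta_\Lambda+A\norm{s(\delta)}_p$ for all $x$ and $\delta$;
\item[(b)] $\norm{\nabla F(x)}_{\Lambda,*}\lesssim\sqrt{F(x)}$ and $A\norm x_p+\norm x_\Lambda\lesssim\sqrt{KF(x)}$ for all $x$;
\item[(c)] for each $t\le N$, either $\ip{g_t}{x_t}\ge f_t$, or else $f_t\lesssim K$ and $\norm{(g_t)_\cL}_q\ge1/20$.
\end{enumerate}
\end{lemma}

\subsection{Choosing the Weights}

The factor $A$ in Lemma~\ref{lem:est}(a) means that $F$ itself is not smooth enough. We remove it, for the queried points only, by raising some weights.

\begin{proof}[of Theorem~\ref{thm:lower}]
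For each block $j$, consider the vectors $\lambda\in[0,1]^{I_j\cap\cL}$ that satisfy
\[
\sum_i\big(\lambda_i-\tfrac12\big)x_{t,i}=0\quad\text{and}\quad\sum_i\big(\lambda_i-\tfrac12\big)|g_{t,i}|^q=0\qquad\text{for all }t\le N .
\]
They form a non-empty polytope. As in the rounding argument of Beck and Fiala~\cite{beck}, we take a vertex, which has at most $2N$ fractional entries. We raise the weight from $1$ to $A$ on the coordinates with $\lambda_i=1$, and call the resulting norm $\norm\cdot$. Then
\[
\norm x_\Lambda\le\norm x\le A\norm x_p+\norm x_\Lambda .
\]

Let $\delta=x_{t'}-x_t$. The first family of equations gives $\sum_{i\in I_j\cap\cL}\delta_i=2\sum_i\lambda_i\delta_i$. We apply H\"older's inequality separately to the coordinates with $\lambda_i=1$, to the fractional ones, and to the named ones. Since $(2N/n)^{1/q}\le1/A$, this gives $A|s_j(\delta)|\le5\norm{\delta_{I_j}}$, and hence $A\norm{s(\delta)}_p\le5\norm\delta$. Applying Lemma~\ref{lem:est}(a) along the segment from $x_t$ to $x_{t'}$ proves \eqref{eq:I1}.

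By the second family of equations, the coordinates that keep weight $1$ carry at least half of $\norm{(g_t)_\cL}_q^q$. So both alternatives of Lemma~\ref{lem:est}(c) give $\norm{g_t}_*\gtrsim f_t/(K+\norm{x_t})$. The rest of \eqref{eq:I2} follows from Lemma~\ref{lem:est}(b).

It remains to find the unused direction. Take $4N$ coordinates outside $I$, all of which have weight $\Lambda$. Let $w$ be a vertex of the set of vectors in $[-1,1]^{4N}$, supported on these coordinates, that are orthogonal to every $x_t$ and $g_t$. At least $2N$ of its entries are $\pm1$, so $\norm w_p\norm w_q\le4N\le2\ip ww$. Thus $e=w/\norm w$ and $z(x)=\norm w\ip wx/\ip ww$ meet the requirements of Lemma~\ref{lem:interp}.

That lemma gives a function $f$ with $f^*=0$ on which the method makes the same $N$ queries. All of them have $f(x_t)\ge K$, while $f(0)\le\Delta_0$ for some $\Delta_0=O(K)$. After multiplying all the weights by a common factor $(\log K)^{O(1)}$, conditions \eqref{eq:lip} and \eqref{eq:pl} hold with constant $K(\log K)^{O(1)}$. We choose $A$ as large as possible subject to this constant being at most $\kappa$. The result follows since $N\ge K^{\alpha(p)}/2$. \qed
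\end{proof}

\section{Discussion}

We have shown that per-coordinate step-sizes can be learned on non-convex PL functions with bounded solution sets, with only a polylogarithmic dependence on the dimension and on how badly the problem is scaled. The price is a larger power of the condition number, and we have identified that power. The lower bound allows unlimited memory and computation, so it applies to full-batch RPROP, AdaGrad and Adam, and also to quasi-Newton methods.

The results have some limits. Both lower bounds are for deterministic methods, and we do not know whether randomization lowers the exponent. Theorem~\ref{thm:lower} concerns a constant-factor reduction of the error, in a dimension that is a large power of $\kappa$. We have not tried to optimize the constants or logarithms in Theorem~\ref{thm:upper}. Finally, our method is not RPROP itself, and it relies on the PL inequality far from the iterates. It would be useful to know whether a method that only queries nearby points can attain the same rate.

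\appendix

\section{Interpolation by PL Functions}\label{app:interp}

Here we prove Lemma~\ref{lem:interp}. We write points as $x+ze$ with $x\in X=\ker z$. The norm of such a point is within a constant factor of $(\norm x^2+z^2)^{1/2}$, and we use the latter. The gradient of $\norm x^2$ has Lipschitz constant $O(p)$. Below, a bound on a \emph{Hessian} means a bound on the local Lipschitz constant of the gradient.

\paragraph{Insertion.} Call $\varphi$ \emph{$C$-semiconvex} if, for all $x$, $v$ and $\lambda\in[0,1]$,
\[
\varphi(x)\le\lambda\varphi(x+(1-\lambda)v)+(1-\lambda)\varphi(x-\lambda v)+C\lambda(1-\lambda)\norm v^2,
\]
and \emph{$C$-semiconcave} if $-\varphi$ is $C$-semiconvex. Suppose that $\underline\varphi\le\overline\varphi$, where $\underline\varphi$ is $C$-semiconvex and $\overline\varphi$ is $C$-semiconcave. Then some function between them has a $6C$-Lipschitz gradient. This is a form of Ilmanen's lemma~\cite{ilmanen}, and the envelope argument below is of the kind used by Azagra and Mudarra~\cite{azagra}.

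Let $G$ be the supremum of all $C$-semiconvex functions below $\overline\varphi$. It is $C$-semiconvex. For fixed $v$ and $\lambda$, the function
\[
x\mapsto\lambda G(x+(1-\lambda)v)+(1-\lambda)G(x-\lambda v)-C\lambda(1-\lambda)\norm v^2
\]
is $C$-semiconvex and lies below $\overline\varphi$, so it lies below $G$. Thus $G$ is also $C$-semiconcave. It is therefore differentiable, with first-order Taylor remainder at most $C\norm v^2$ in absolute value. Comparing the expansions of $G(x+v+v')$ about $x$ and about $x+v$, with $\norm{v'}=\norm v$, gives the Lipschitz bound.

We apply this twice on $X$. First, for a large enough $L\lesssim1$ and a small enough $c_0\gtrsim1$, take
\begin{align*}
\overline\varphi(x)&=\min_t\big\{f_t+\ip{g_t}{x-x_t}+L\norm{x-x_t}^2\big\},\\
\underline\varphi(x)&=\max\Big\{c_0\big(K+\norm x^2/K\big),\ \max_t\big\{f_t+\ip{g_t}{x-x_t}-L\norm{x-x_t}^2\big\}\Big\}.
\end{align*}
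By \eqref{eq:I1}, each lower paraboloid lies below each upper one. By \eqref{eq:I2}, the $t$th upper paraboloid is at least $\frac12f_t+\frac L2\norm{x-x_t}^2\ge c_0(K+\norm x^2/K)$. We obtain a function $G$ on $X$ that matches the data, has Hessian $\lesssim1$, and satisfies
\[
K+\norm x^2/K\lesssim G(x)\lesssim K+\norm x^2 .
\]
The upper bound comes from the paraboloid at $x_1=0$.

Second, let $\rho(x)=\min_t\norm{x-x_t}$. We insert a function $U$ between $\sup_y\{\frac12\rho(y)^2-\norm{x-y}^2\}$ and $\rho(x)^2$. Then $\frac12\rho^2\le U\le\rho^2$, and $U$ has Hessian $\lesssim1$. Since $G$ and $U$ are non-negative, $\norm{\nabla G}_*\lesssim\sqrt G$ and $\norm{\nabla U}_*\lesssim\sqrt U$.

\paragraph{The function.} We now make $G$ slope downwards in the direction $z$, except near the data. Put
\[
r=(K^2+\norm x^2+z^2)^{1/2},\qquad\vartheta=z/r,\qquad P=\norm x^2+(z-r/2)^2 .
\]
The only zero of $P$ is $(x,z)=(0,K/\sqrt3)$, where $\vartheta=1/2$. We have $|\partial_zP|\ge|z-r/2|$ and $\ip{\nabla_xP}x\ge2\norm x^2-|z-r/2|\,\norm x$, so $\norm{\nabla P}_*^2\gtrsim P$. Where $\vartheta\le1/4$, the function $P$ is within constant factors of $r^2$ and $\partial_zP\le-r/4$.

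We have $G\lesssim r^2$ everywhere and $G\gtrsim r^2/K$ on the slab $|\vartheta|\le1/4$. So there are numbers $1/K\lesssim a_+\le a_-\lesssim1$ with $a_+P\le G/2$ and $2G\le a_-P$ on the slab. For a number $c\in(0,1]$ chosen below, define
\[
\varrho=cG/r,\qquad\xi=\chi\big((U+z^2)/\varrho^2\big),\qquad\tilde G=G\,(1-c\,\vartheta\xi)=G-z\varrho\xi,
\]
and
\[
f=\pi_-a_-P+(1-\pi_--\pi_+)\,\tilde G+\pi_+a_+P,\qquad\text{where }\pi_\pm=\chi(\pm8\vartheta).
\]
Near each $(x_t,0)$ we have $f=G$, so $f$ matches the data. Also $f\ge0$, and $f$ vanishes only at the zero of $P$.

\paragraph{Smoothness.} The function $\vartheta$ has gradient $\lesssim1/r$ and Hessian $\lesssim1/r^2$. Since $\sqrt G\lesssim r$, it follows that $z\varrho=cG\vartheta$ has Hessian $\lesssim1$. The function $\varrho$ has gradient $\lesssim\varrho/\sqrt G$ and Hessian $\lesssim\varrho/G$, and $\varrho\lesssim\sqrt G$.

Where $\xi$ is not locally constant we have $U+z^2\le2\varrho^2$. There $\xi$ has gradient $\lesssim1/\varrho$ and Hessian $\lesssim1/\varrho^2$, while $z\varrho$ has size $\lesssim\varrho^2$ and gradient $\lesssim\varrho$. So $\tilde G$ has Hessian $\lesssim1$.

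Each of $\tilde G$ and $a_\pm P$ now has size $\lesssim r^2$, gradient $\lesssim r$ and Hessian $\lesssim1$. By the product rule, $f$ has Hessian $\lesssim1$. This bound does not depend on $c$.

\paragraph{PL inequality.} Where $\vartheta\ge1/4$ we have $f=a_+P$, so $\norm{\nabla f}_*^2\gtrsim f/K$. Where $\vartheta\le1/4$ we have $f\gtrsim r^2/K$, so it suffices to show that $\norm{\nabla f}_*\gtrsim f/r$.

Suppose first that $\xi=1$. Since $\partial_z\vartheta=(1-\vartheta^2)/r>0$ and $a_+P\le\tilde G\le a_-P$ on the slab, the terms of $\partial_zf$ that differentiate $\pi_\pm$ are non-positive. We also have $-\partial_zP\gtrsim P/r$, and $-\partial_z\tilde G=cG\,\partial_z\vartheta\gtrsim c\tilde G/r$ on the slab. Hence $-\partial_zf\gtrsim cf/r$.

Suppose instead that $\xi<1$. Then the point is within distance $2\varrho\lesssim c\sqrt G\lesssim cr$ of some $(x_t,0)$. For a small enough $c\gtrsim1$, this implies that $|\vartheta|<1/8$, that $f$ and $G$ are within constant factors of $f_t$, and that $r$ is within a constant factor of $K+\norm{x_t}$. By smoothness and \eqref{eq:I2},
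\[
\norm{\nabla f-g_t}_*\lesssim\varrho\lesssim c\norm{g_t}_* .
\]
Decreasing $c$ by a further polylogarithmic factor gives $\norm{\nabla f}_*\ge\frac12\norm{g_t}_*\gtrsim f/r$. \qed

\section{Building Blocks}\label{app:blocks}

We use two standard facts. The first-order Taylor remainder of $\norm\cdot_p^2$ is at most $(p-1)\norm\delta_p^2$, and this bound is inherited by its infimal convolutions with convex functions, including squared distances to convex sets. In any norm, a convex function with remainder at most $C\norm\delta^2$ has a $2C$-Lipschitz gradient.

\paragraph{Proof of Lemma~\ref{lem:chain}.} We define functions $H_\ell$ of $2^\ell$ variables with values in $[0,V_\ell]$. Let
\[
H_0(y)=\int_y^\infty\big(1-\chi(|a|-1)\big)\,da,\qquad V_0=6 .
\]
For $\ell\ge1$ let $t_\ell=2\cdot2^{2\ell/3}$ and $V_\ell=2V_{\ell-1}+4t_\ell$, so that $V_\ell=O(2^\ell)$. Writing $y$ for the last coordinate of $u$, let
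\[
H_\ell(u,v)=\big(1-\chi(\tfrac y{t_\ell})\big)\big(H_{\ell-1}(u)+V_{\ell-1}\big)+\chi(\tfrac y{t_\ell})\,H_{\ell-1}(v)+\int_y^\infty\chi(a)\big(1-\chi(\tfrac a{2t_\ell})\big)\,da .
\]
Finally, let
\[
H(u)=H_{\log_2T}(u)+\big(1+\dist_p(u,[-1,\infty)^T)^2\big)^{1/2}.
\]
The second term, which we call the penalty, is $1$-Lipschitz, has an $O(p)$-Lipschitz gradient, and is non-increasing in each coordinate.

(a) In the $\infty$-norm, passing from $H_{\ell-1}$ to $H_\ell$ raises the bound on the first derivative by $O(V_\ell/t_\ell+1)$. So that bound is $O(2^{\ell/3})$. The bound on the second derivative rises by $O(2^{\ell/3}/t_\ell+V_\ell/t_\ell^2+1)=O(1)$. At the top level these bounds are $O(A)$ and $O(\log T)$, and they carry over to the $p$-norm.

(b) Monotonicity follows by induction, because $H_{\ell-1}(v)\le H_{\ell-1}(u)+V_{\ell-1}$. Each coordinate $j<T$ plays the role of $y$ at exactly one level $\ell\ge1$, and there are $T/2^\ell$ such coordinates at level $\ell$. We take $\tau_j=4t_\ell$ and $\tau_T=3$. Then $\nabla_jH=0$ for $u_j>\tau_j$, and $\norm\tau_2^2=O(\sum_\ell T2^{\ell/3})=O(T^{4/3})$.

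(c) If some $u_j<-2$, the gradient of the penalty has norm at least $1/\sqrt2$, and there is no cancellation because both terms of $H$ are non-increasing. Otherwise we show by induction that $H_\ell$ has a partial derivative at most $-1$ whenever its last argument is at most $2$. This is clear for $H_0$. If $y\le2$, then $\chi(y/t_\ell)=0$ and we apply the hypothesis to $u$. If $2\le y\le2t_\ell$, the integral has derivative $-1$. If $y\ge2t_\ell$, then $\chi(y/t_\ell)=1$ and we apply the hypothesis to $v$.

(d) The claim is clear for the penalty. For $H_\ell$, if $j$ lies in the first half then $y<1$, so $H_\ell(u,v)$ equals $H_{\ell-1}(u)$ plus a constant and we use induction on $u$. If $j$ lies in the second half, we use induction on $v$. \qed

\paragraph{Proof of Lemma~\ref{lem:max}.} Let $c_k=3-k/m$ and define
\[
B(v)^2=\min_w\big\{\norm w_\infty^2+7m\norm{c\circ v-w}_p^2\big\}=\min_{t\ge0}\big\{t^2+7m\norm{(c\circ|v|-t)_+}_p^2\big\}.
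\]
This function is convex, homogeneous of degree two and even in each coordinate. Its smoothness follows from the first expression. With $V=\norm{c\circ v}_\infty$ we have $\frac{7m}{7m+1}V^2\le B(v)^2\le V^2$, which gives the stated bounds.

The optimal $t$ satisfies $t^2+7m(V-t)^2\le V^2$, so $t\ge(1-\frac2{7m})V$. Under the hypothesis of the lemma, $c_l|v_l|\le(1-\frac1{3m})V$ for $l>k$. If $V>0$, these entries lie strictly below the lower bound on $t$. So they do not enter the minimum, either near $v$ or near the vector in which they are zero. If $V=0$, there is nothing to prove. \qed

\paragraph{A composition rule.} Given seminorms $a$ and $k$, we call $a$ \emph{$k$-smooth} if $a^2$ has first-order Taylor remainder at most $k(\delta)^2$. This implies $a\le k$. If $a$ is the $p$-norm distance to a subspace, then it is $\sqrt p\,a$-smooth.

Let $\Phi$ be convex with an $L$-Lipschitz gradient in the $p$-norm. Substitute for its $j$th argument a function $a_j$ that is either affine, in which case $k_j$ denotes the absolute value of its linear part, or a $k_j$-smooth seminorm, in which case we require $\Phi$ to be even in that argument. Then $\Phi(a(x))$ is convex, and its remainder is at most
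\begin{equation}\label{eq:comp}
\frac L2\norm{k(\delta)}_p^2+\sum_j\frac{\nabla_j\Phi(a(x))}{2a_j(x)}\,k_j(\delta)^2,
\end{equation}
where the sum is over the seminorm arguments with $a_j(x)>0$. To see this, expand $\Phi$ about $a(x)$, and use $\nabla_j\Phi\ge0$ together with $2a_j(a_j'-a_j)\le a_j'^2-a_j^2$ for $a_j'=a_j(x+\delta)$. By evenness, each coefficient in the sum is at most $L/2$. For $\Phi=\norm\cdot_p^2$ the coefficients are $(a_j/\norm a_p)^{p-2}$, so by H\"older's inequality the whole sum is at most $\norm{k(\delta)}_p^2$.

\section{Estimates for the Resisting Oracle}\label{app:est}

Here we prove Lemma~\ref{lem:est}. Derivatives are measured in $\norm\cdot_\Lambda$ unless stated otherwise. The bounds $F\ge K$ and $F(0)=O(K)$ follow from Lemma~\ref{lem:chain}(a).

\paragraph{Growth.} By \eqref{eq:E} and Lemma~\ref{lem:max}, the quantity $m^{1/p}\norm{b(x)}_p$ is at least $2\nu(x)\ge\norm{x_{I^c}}_p$ and at least $\norm{x_{I\setminus\cL}}_p$. Hence
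\begin{equation}\label{eq:growth}
\Lambda\norm{x_{\cL^c}}_p\le2\sqrt{KZ(x)},\qquad\norm x_p\le R+\sqrt{Y(x)}\lesssim\sqrt{F(x)} .
\end{equation}
This proves the second bound in (b).

\paragraph{Smoothness.} By \eqref{eq:E},
\begin{equation}\label{eq:nu}
\nu(\delta)\le\norm{\delta_{I^c}}_p+2\Lambda^{-2}\norm\delta_p\le2\norm\delta_\Lambda/\Lambda .
\end{equation}
The norm $\phi$ is $\sqrt p\,\phi$-smooth. By \eqref{eq:comp}, each $b_j$ is $k_j$-smooth with $k_j(\delta)\lesssim\sqrt m\,(\phi(\delta)+\norm{\delta_{I_j\setminus\cL}}_p)$. So $\norm{k(\delta)}_p\lesssim\sqrt m\,\norm\delta_\Lambda/\Lambda$. Applying \eqref{eq:comp} again shows that $Z$ has Hessian $\lesssim m^{1+2/p}/K\le1$. Thus $Y$ has Hessian $\lesssim1$ and gradient $\lesssim\sqrt Y$. The bound on $k$ also shows that $\beta$ has negligible gradient and Hessian.

On $\{Y\le2\Lambda\}$, the function $\Gamma$ has gradient $\lesssim\Lambda^{-1/2}$ and Hessian $\lesssim\Lambda^{-1}$. Since $\norm{s(\delta)}_p\le\norm\delta_p$, Lemma~\ref{lem:chain}(a) shows that on this set
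\[
h\lesssim K+\norm x_p\lesssim\sqrt\Lambda,\qquad\norm{\nabla h}_{\Lambda,*}\lesssim A,
\]
and that $\nabla h$ changes along a direction $\delta$ at rate $\lesssim\norm\delta_\Lambda+A\norm{s(\delta)}_p$. The product rule now gives (a) and the first bound in (b).

\paragraph{Large values.} By homogeneity, $2Y\le\ip{\nabla Y}x\lesssim Y+K$, so $|\ip{\nabla\Gamma}x|\lesssim1$. We also have $|\ip{\nabla\beta_j}x|\le\beta_j$. On $\{Y\le2\Lambda\}$, it follows from \eqref{eq:growth} that $h\lesssim\sqrt{KF}$ and $|\ip{\nabla h}x|\lesssim A(\norm x_p+1)\lesssim\sqrt{KF}$. Hence
\[
\ip{\nabla F(x)}x\ge2F(x)-C_1\sqrt{KF(x)}
\]
for some $C_1\lesssim1$. This gives the first alternative in (c) when $F(x)\ge C_1^2K$.

\paragraph{Small values.} Let $x=x_t$ have $F(x)<C_1^2K$. Then $\Gamma=1$ near $x$, and $\norm{x_{\cL^c}}_p$ is negligible by \eqref{eq:growth}. For $\delta$ supported on $\cL$, \eqref{eq:nu} gives $Z(\delta)\lesssim\Lambda^{-2}\norm\delta_p^2$. Since $\sqrt Z$ is a norm, the restriction of $\nabla Z(x)$ to $\cL$ is negligible. Up to a negligible error we therefore have
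\[
(g_t)_\cL=g'+\gamma\,(\nabla\norm x_p)_\cL,\qquad\gamma=2(\norm x_p-R)_+,
\]
where $g'_i=n^{-1/q}\nabla_jH(u(x))$ for $i\in I_j\cap\cL$. By Lemma~\ref{lem:consistent} and Lemma~\ref{lem:chain}(c), $\norm{g'}_q\ge1/4$. If $\gamma\le1/8$, the claim follows.

Otherwise $\norm x_p>R$. Define a vector $\hat x$ as follows. On each set $I_j\cap\cL$ with $\nabla_jH(u(x))\ne0$, it is constant and equal to the positive part of the mean of $x$ over that set. Elsewhere it is zero. For these $j$ we have $u_j(x)\le\tau_j$, so $\norm{\hat x}_p\le2\norm\tau_p/A\le R/4$ up to a negligible error. Thus $v=x_\cL-\hat x$ satisfies $\norm{v-x}_p\le\norm x_p/3$, which gives
\[
\ip{\nabla\norm x_p}v\ge\tfrac23\norm x_p\ge\tfrac12\norm v_p>0 .
\]
Also $\ip{g'}v\ge0$, because $\nabla_jH\le0$ and $v$ has a non-positive sum on each block where $\nabla_jH\ne0$. Hence $\norm{(g_t)_\cL}_q\ge\gamma/2\ge1/16$ up to a negligible error, which proves (c). \qed

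\section{Unbounded Solution Sets}\label{app:unbounded}

Here we prove Theorem~\ref{thm:unbounded}, using Lemma~\ref{lem:max} with $p=2$. Split the coordinates into $m$ blocks, and split each block into $m+2$ groups of $m+1$ coordinates. The adversary chooses a Euclidean unit vector $w_{j,i}$ in group $i$ of block $j$. It names $m+1$ groups $i(j,0),\dots,i(j,m)$ in each block and gives them weight $\Lambda$, while the remaining group has weight $1$.

Let $s_{j,i}(x)=\ip{w_{j,i}}x$, and let $\psi(\beta,S)$ be the squared Euclidean distance from $(\beta,S)$ to the cone $\{|\beta|\le S\}$. Define
\[
S_j=\sum_is_{j,i},\qquad\beta_0=1,\qquad\beta_j=(m+2)\,B(s_{j,i(j,0)},\dots,s_{j,i(j,m)}),\qquad f=\sum_{j=1}^m\psi(\beta_{j-1},S_j).
\]
We have $f(0)=1/2$, and $f$ vanishes at the vector $w_{1,i}$ of the unnamed group of block $1$. By \eqref{eq:comp}, the function $f$ is convex, and its gradient is $4$-Lipschitz in the weighted norm when $\Lambda$ is a large enough power of $m$.

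The gradient of $\psi$ lies in the polar cone and has squared length $4\psi$, so $(\partial_S\psi)^2\ge2\psi$. The derivative of $f$ along the unnamed vector of block $j$ is $\partial_S\psi(\beta_{j-1},S_j)$. Hence $\frac12\norm{\nabla f}_*^2\ge f$. Doubling the weights gives \eqref{eq:lip} and \eqref{eq:pl} with $\kappa=4$.

On receiving the query $x_t$ with $t\le m$, the adversary chooses the vectors $w_{t,i}$ orthogonal to $x_1,\dots,x_t$. In each block $j<t$ it names the group with the largest $|s_{j,i}(x_t)|$ among those not yet named. The remaining names are assigned arbitrarily at the end. The terms of $f$ with $j>t$ vanish at $x_t$, together with their gradients. By Lemma~\ref{lem:max}, the values and gradients of the other terms do not depend on later choices. So the answers are consistent with the final $f$.

At $x_t$ we have $\beta_j\ge\frac32S_j$ for all $j<t$, and $S_t=0$. Suppose that $f(x_t)<1/18$. Since $\psi(\beta,S)\ge\frac12(\beta-S)_+^2$, we get $S_j>\beta_{j-1}-1/3$ for every $j$. By induction $S_j>2/3$ for all $j\le t$, which contradicts $S_t=0$. \qed

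\begin{thebibliography}{99}

\bibitem{pep} H.~Abbaszadehpeivasti, E.~de~Klerk, and M.~Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. \emph{Optim. Lett.}, 17:1105--1125, 2023.

\bibitem{azagra} D.~Azagra and C.~Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. \emph{Adv. Math.}, 389, 2021.

\bibitem{beck} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3:1--8, 1981.

\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{adagrad} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12:2121--2159, 2011.

\bibitem{gao} W.~Gao, Y.-C. Chu, Y.~Ye, and M.~Udell. Gradient methods with online scaling. \emph{arXiv:2411.01803}, 2024.

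\bibitem{guzman} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31:1--14, 2015.

\bibitem{ilmanen} T.~Ilmanen. The level-set flow on a manifold. \emph{Proc. Sympos. Pure Math.}, 54, Part 1, 1993.

\bibitem{jambulapati} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. \emph{NeurIPS}, 2023.

\bibitem{kns} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. \emph{arXiv:1608.04636}, 2016.

\bibitem{adam} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem{kunstner} F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. \emph{arXiv:2306.02527}, 2023.

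\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{polyak} B.~T. Polyak. Gradient methods for minimizing functionals (in Russian). \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3:643--653, 1963.

\bibitem{rprop} M.~Riedmiller and H.~Braun. A direct adaptive method for faster backpropagation learning: The RPROP algorithm. \emph{IEEE Int. Conf. Neural Networks}, 1993.

\bibitem{young} N.~E. Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001.

\bibitem{yue} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. \emph{COLT}, 2023.

\end{thebibliography}

\end{document}
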